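# PRODUCTS OF FORWARD STEPS WITHOUT ANCHORING: AN INVARIANCE PRINCIPLE AND A SHARP INTEGRAL TEST FOR LINEAR OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when products of forward steps $I-\lambda F_i$ converge strongly without a Halpern anchor. The $F_i$ are finitely many inverse strongly monotone mappings with a common zero in a real Hilbert space. The step sizes vary, stay uniformly below the stability limit, and give the mappings comparable weights on consecutive blocks. For angle-bounded mappings, one such schedule converges strongly from all starting points and times if and only if every such schedule does. For linear operators with numerical range in $\{\operatorname{Re}z\ge\varphi(|\operatorname{Im}z|)\}$, where $\varphi\ge0$ is convex and vanishes only at $0$, strong convergence is guaranteed if and only if $\int_0^1\varphi(s)s^{-2}ds=\infty$. In particular, an almost cyclic product of two linear firmly nonexpansive operators may diverge in norm. For odd mappings, cyclic steps that are square-summably close to constants suffice, and the exponent $2$ is optimal.

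**Key Words and Phrases:** Common null point problem, split equality problem, inverse strongly monotone mapping, numerical range, strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47A12, 65J15.

## 1. Introduction

Let $F_1,\dots,F_m$ be inverse strongly monotone mappings on a real Hilbert space $H$. The common null point problem asks for a point of $Z=\bigcap_iF_i^{-1}(0)$, which we assume nonempty. The cyclic, almost cyclic and simultaneous forward methods all have the form
$$x_{k+1}=x_k-\sum_{i=1}^m\lambda_{k,i}F_ix_k .\tag{1.1}$$
Projection methods correspond to $F_i=I-P_{Q_i}$, with $Q_i$ closed and convex.

Eslamian, Azarmi and Zamani Eskandani [11], building on Moudafi [16] and Tian and Jiang [19], combined this problem with a split equality constraint $Ax=By$. Put $\mathbf x=(x,y)$ and $L\mathbf x=Ax-By$. Their algorithm can be written as
$$\begin{cases}\mathbf z_n=\mathbf x_n-\gamma_nL^*L\mathbf x_n,\\ \mathbf t_n=\mathbf z_n-\sum_i\alpha_n^{(i)}(I-T_i)\mathbf z_n,\\ \mathbf x_{n+1}=\beta_n\vartheta+(1-\beta_n)(I-\lambda_n^{(m)}F_m)\cdots(I-\lambda_n^{(1)}F_1)\mathbf t_n,\end{cases}\tag{1.2}$$
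where the $T_i$ are quasi-nonexpansive and the steps $\lambda_n^{(i)}$ move freely in compact intervals. The anchor $\vartheta$ yields strong convergence, but at a price: the error can be a fixed multiple of the nonsummable sequence $\beta_n$ even when the unanchored method terminates. The example in [11] has linear $F_i$ and odd $T_i$. Is the anchor needed for such data in infinite dimensions?

Without an anchor, alternating projections may diverge in norm (Hundal [14]). So may averaged projections [4], and even Cesàro means of firmly nonexpansive iterates [5]. Symmetry helps. Cyclic products of linear projections converge strongly (Halperin [12]), as do gradient flows of even convex functions (Bruck [8]) and iterates of an odd averaged mapping (Baillon, Bruck and Reich [2]). Bauschke and Gao [3] allowed variable steps for one linear operator. Sakai [18] allowed an almost cyclic order for linear projections, whereas an arbitrary order can fail [15]. These results leave out the situation of (1.2), in which several operators have independently varying steps.

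We prove the following for the schedules of Definition 2.1.

- For angle-bounded mappings, strong convergence from all initial data does not depend on the schedule (Theorem 3.1). For instance, cyclic projections onto intersecting closed convex sets converge in norm from every point exactly when averaged projections do.
- Odd mappings give strong convergence if all but at most one are angle-bounded (Theorem 3.2). Two exceptions are too many.
- For classes of linear operators defined by their numerical ranges, an integral test is necessary and sufficient (Theorem 3.3). It contains the theorems of Halperin and Sakai and shows exactly how far they extend within these classes.
- For two linear operators, strong convergence can fail with one constant step and one step that decreases to its limit at the rate $n^{-\delta}$, for any $0<\delta<1/2$ (Theorem 3.4).

Thus the anchor in [11] is needed in general, even for linear data.

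Comparing an iteration with a flow goes back to Passty [17]; see [10] for forward steps of one operator. Integrable gap functions are used for nonautonomous flows in [1]. Testing the increments against one late iterate is the idea of Bruck [8] and Sakai [18]. Our counterexamples are assembled from the standard three-site state transfer [9].

## 2. Preliminaries and lemmas

The letter $C$ denotes constants that do not depend on running indices. A mapping $F:H\to H$ is

- *$\kappa$-inverse strongly monotone* ($\kappa$-ism, $\kappa>0$) if $\langle Fx-Fy,x-y\rangle\ge\kappa\|Fx-Fy\|^2$ for all $x,y$;
- *angle-bounded* [7] if, for some $\nu\ge0$, $\langle Fx-Fz,z-y\rangle\le\nu\langle Fx-Fy,x-y\rangle$ for all $x,y,z$;
- *odd* if $F(-x)=-Fx$ for all $x$.

The $1$-ism mappings are the firmly nonexpansive ones. Gradients of convex functions are angle-bounded with $\nu=1$. This includes the $1$-ism mapping $I-P_Q=\nabla\frac12d(\cdot,Q)^2$.

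The *numerical range* of a bounded linear operator $F$ is that of its complexification. It consists of the numbers
$$\langle Fx,x\rangle+\langle Fy,y\rangle+\mathrm i\,(\langle Fy,x\rangle-\langle Fx,y\rangle),\qquad\|x\|^2+\|y\|^2=1 .$$
A *gauge* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We put
$$\Sigma_\varphi=\{z\in\mathbb C:\operatorname{Re}z\ge\varphi(|\operatorname{Im}z|)\}.$$

From now on $F_i$ is $\kappa_i$-ism and $Z\neq\emptyset$. For $p\in Z$ we write
$$D_i(x)=\langle F_ix,x-p\rangle\ge\kappa_i\|F_ix\|^2.\tag{2.1}$$

**Definition 2.1.** An array $\lambda_{k,i}\ge0$ is *balanced* if there are integers $0=k_0<k_1<\cdots$ and numbers $0<a\le b$ such that
$$\Lambda_{n,i}:=\sum_{k\in W_n}\lambda_{k,i}\in[a,b],\qquad W_n=\{k_n,\dots,k_{n+1}-1\},$$
for all $n,i$. It is a *schedule* if, in addition, $\sum_i\lambda_{k,i}/(2\kappa_i)\le1-\epsilon$ for some $\epsilon>0$ and all $k$. A schedule is *strongly convergent* if (1.1) converges strongly from every starting point and starting time.

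A sequence satisfying (1.1) with a balanced array is *admissible* if, for some $\epsilon>0$, all $k$ and all $p\in Z$,
$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\epsilon\sum_i\lambda_{k,i}D_i(x_k).\tag{2.2}$$

Schedules include cyclic and almost cyclic orders with steps in compact subsets of $(0,2\kappa_i)$. For a schedule, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_i\lambda_{k,i}h_i\Big\|^2\le2(1-\epsilon)\sum_i\kappa_i\lambda_{k,i}\|h_i\|^2\qquad(h_i\in H).\tag{2.3}$$
Hence its steps are nonexpansive and its orbits are admissible.

**Lemma 2.2.** *Let $\{x_k\}$ be admissible, fix $p\in Z$, and put $E_n=\sum_{k\in W_n}\sum_i\lambda_{k,i}D_i(x_k)$. Then $\sum_nE_n<\infty$ and*
$$\sum_{k\in W_n}\sum_i\lambda_{k,i}\|F_ix_k\|\le C\sqrt{E_n}.\tag{2.4}$$
*Moreover, $\{x_k\}$ converges weakly to a point of $Z$.*

*Proof.* Summability follows from (2.2), and (2.4) follows from (2.1) and Cauchy–Schwarz. Thus the points $x_k$ with $k_n\le k\le k_{n+1}$ lie within $C\sqrt{E_n}$ of each other. For each $i$, one of them satisfies $D_i(x_k)\le E_n/a$. Since $F_i$ is Lipschitz, $F_ix_k\to0$. The demiclosedness principle and Opial's lemma complete the proof. ∎

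**Lemma 2.3.** *Let $F$ be $\kappa$-ism, $Fp=0$ and $0<\rho\le R$. For all $x,X,u\in H$,*
$$\langle\rho Fu-Fx,X-u\rangle\le C\big(\langle Fx,x-p\rangle+\|X-x\|^2+(\rho-1)^2\|X-u\|^2\big).\tag{2.5}$$
*If $F$ is angle-bounded and $\rho\ge1$, the last term can be omitted. The constant depends only on $\kappa$, $R$ and, in the second case, $\nu$.*

*Proof.* Put $h=\|Fu-Fx\|$. The left side is at most
$$-\kappa h^2+h\|X-x\|+|\rho-1|(h+\|Fx\|)\|X-u\| .$$
Maximizing over $h$ and using $\kappa\|Fx\|^2\le\langle Fx,x-p\rangle$ gives (2.5).

In the second case, the definition applied to the triple $(p,x,u)$ gives $\langle Fu,x-u\rangle\le\nu\langle Fx,x-p\rangle$. The left side equals
$$\langle Fu-Fx,x-u\rangle+(\rho-1)\langle Fu,x-u\rangle+\langle\rho Fu-Fx,X-x\rangle .$$
This is at most $-\kappa h^2+R\nu\langle Fx,x-p\rangle+R(h+\|Fx\|)\|X-x\|$, and we conclude as before. ∎

For bounded piecewise constant weights $w_i(t)\ge0$, consider the flow
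$$u'(t)=-\sum_iw_i(t)F_iu(t).\tag{2.6}$$
Its solutions exist for all later times and satisfy
$$\tfrac12\tfrac d{dt}\|u-p\|^2=-\sum_iw_iD_i(u).\tag{2.7}$$
We call the flow *strongly convergent* if all its solutions, from all initial times, converge strongly.

**Lemma 2.4.** *Let $\{x_k\}$ be admissible and let $0\le t_0<t_1<\cdots$ tend to infinity. Suppose that the numbers*
$$\rho_{n,i}=\frac1{\Lambda_{n,i}}\int_{t_n}^{t_{n+1}}w_i(t)\,dt$$
*are positive and bounded, and that each index $i$ satisfies one of the following:*

(A) *$F_i$ is angle-bounded and $\rho_{n,i}\ge1$ for all $n$;*

(B) *$\sum_n(\rho_{n,i}-1)^2<\infty$.*

*If (2.6) is strongly convergent, then $\{x_k\}$ converges strongly.*

*Proof.* On $[t_n,t_{n+1}]$ put $\bar w_i=w_i/(\rho_{n,i}\Lambda_{n,i})$, a function with integral $1$. Define $X$ on this interval by
$$X(t_n)=x_{k_n},\qquad X'(t)=-\sum_i\bar w_i(t)\sum_{k\in W_n}\lambda_{k,i}F_ix_k .$$
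Then $X(t_{n+1})=x_{k_{n+1}}$. By (2.4), $\|X(t)-x_k\|\le C\sqrt{E_n}$ for $k\in W_n$.

Fix $s$, and let $u$ solve (2.6) with $u(t_s)=x_{k_s}$. By (2.2) and (2.7), $\|X-u\|$ is bounded independently of $s$. On $[t_n,t_{n+1}]$ with $n\ge s$,
$$\tfrac12\tfrac d{dt}\|X-u\|^2=\sum_i\bar w_i\sum_{k\in W_n}\lambda_{k,i}\langle\rho_{n,i}F_iu-F_ix_k,X-u\rangle .$$
Apply Lemma 2.3 and integrate. This gives
$$\sup_{n\ge s}\|x_{k_n}-u(t_n)\|^2\le C\sum_{n\ge s}\Big(E_n+\sum_{i\text{ of type (B)}}(\rho_{n,i}-1)^2\Big).$$
The sequence $\{u(t_n)\}$ is Cauchy, and the right side tends to $0$ as $s\to\infty$. Hence $\{x_{k_n}\}$ is Cauchy. By (2.4), so is $\{x_k\}$. ∎

**Lemma 2.5.** *If a schedule $(\lambda_{k,i})$ is strongly convergent, so is the flow with weights $w_i(t)=\lambda_{\lfloor t\rfloor,i}$.*

*Proof.* Let $u$ be a solution. By (2.1) and (2.7), the numbers
$$\eta_k=\int_k^{k+1}\sum_i\lambda_{k,i}\|F_iu(t)\|^2dt$$
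are summable. Also $\|u(t)-u(k)\|^2\le C\eta_k$ on $[k,k+1]$.

Let $\{y_k\}_{k\ge s}$ be the orbit of the schedule with $y_s=u(s)$. Put $r_k=y_k-u(k)$ and $h_i(t)=F_iy_k-F_iu(t)$. Then
$$r_{k+1}=r_k-\int_k^{k+1}\sum_i\lambda_{k,i}h_i\,dt,\qquad\langle h_i,r_k\rangle\ge\kappa_i\|h_i\|^2-\|h_i\|\,\|u(t)-u(k)\| .$$
By (2.3) and Jensen's inequality,
$$\|r_{k+1}\|^2-\|r_k\|^2\le2\int_k^{k+1}\sum_i\lambda_{k,i}\big(\|h_i\|\,\|u(t)-u(k)\|-\epsilon\kappa_i\|h_i\|^2\big)dt\le C\eta_k .$$
Thus $\sup_{k\ge s}\|r_k\|^2\le C\sum_{k\ge s}\eta_k$. Since $\{y_k\}$ converges for every $s$, the sequence $\{u(k)\}$ is Cauchy. Hence $u(t)$ converges. ∎

**Lemma 2.6.** ([2]) *If $T:H\to H$ is odd and nonexpansive and $T^{n+1}x-T^nx\to0$, then $\{T^nx\}$ converges strongly.*

**Lemma 2.7.** (Hardy's inequality [13]) *For $a_n\ge0$, $\ \sum_{N\ge1}\big(\frac1N\sum_{n=0}^{N-1}a_n\big)^2\le4\sum_{n\ge0}a_n^2$.*

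**Lemma 2.8.** *Let $F$ be linear with numerical range in $\Sigma_\varphi$, and let $\psi=\varphi^{-1}$. For $t>0$ put $q(x)=\langle Fx,x\rangle+t\|x\|^2$. Then*
$$|\langle Fx,y\rangle|\le\big(1+\psi(t)/t\big)\sqrt{q(x)q(y)}\qquad(x,y\in H).$$

*Proof.* The function $\psi$ is increasing and concave with $\psi(0)=0$. Hence $\psi(d)\le\frac{\psi(t)}t(d+t)$ for all $d\ge0$. For $J=(F-F^*)/2$, the hypothesis and homogeneity give
$$2|\langle Jx,y\rangle|\le\frac{\psi(t)}t\big(q(x)+q(y)\big).$$
Replace $(x,y)$ by $(rx,y/r)$ and optimize over $r>0$. The symmetric part of $F$ is handled by Cauchy–Schwarz. ∎

All our counterexamples come from one construction in $\ell^2$, with basis $e_0,e_1,\dots$. Fix $0\le\delta<1/2$. Let $N$ be a large integer and put $N_j=2^jN$. Suppose that nonzero vectors $v_j\in\mathbb R^2$, $j\ge-1$, satisfy
$$\operatorname{dist}(v_j,\mathbb Rv_{j\pm1})\ge cN_j^{-\delta}\qquad(j\ge0),\tag{2.8}$$
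where $c>0$ does not depend on $j$ or $N$. No constant in this construction depends on $N$.

Put $\omega_j=\pi/(\sqrt2N_j)$ and $\xi_{-1}=0$. For $j\ge0$ define $\xi_{2j},\xi_{2j+1}\in\mathbb R^2$ by
$$\xi_{2j}\cdot v_j=\xi_{2j+1}\cdot v_j=\omega_j,\qquad\xi_{2j}\cdot v_{j-1}=\xi_{2j+1}\cdot v_{j+1}=0 .$$
Their lengths are $\omega_j/\operatorname{dist}(v_j,\mathbb Rv_{j\mp1})$. Therefore, for a suitable constant $C_0$,
$$|\xi_{l-1}|+|\xi_l|\le\sigma_l:=C_0(2^{l/2}N)^{\delta-1}.$$
We use this formula for $\sigma_l$ for all integers $l$, and take $N$ so large that $\sigma_{-1}\le1$.

Define skew-adjoint operators by
$$J_ie_l=\xi_{l-1,i}\,e_{l-1}-\xi_{l,i}\,e_{l+1}\quad(i=1,2),\qquad J_3=-J_1-J_2 .$$
For $i=1,2$ and real or complex $z$,
$$\|J_iz\|^2\le2\sum_l\sigma_l^2|z_l|^2,\qquad|\langle J_iz,z\rangle|\le\sum_l\sigma_l|z_l|^2.\tag{2.9}$$
Let $H_l$ be the closed span of the $e_r$ with $r\ge l$. Since $J_iH_l\subset H_{l-1}$, we have
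$$\|J_iz\|\le C\sigma_l\|z\|,\qquad\|J_iJ_{i'}z\|\le C\sigma_l^2\|z\|\qquad(z\in H_l,\ i,i'\le3).\tag{2.10}$$

The operator $K_j=v_{j,1}J_1+v_{j,2}J_2$ satisfies
$$K_je_{2j}=-\omega_je_{2j+1},\qquad K_je_{2j+1}=\omega_j(e_{2j}-e_{2j+2}),\qquad K_je_{2j+2}=\omega_je_{2j+1}.$$
It annihilates $e_{2j}+e_{2j+2}$. On the plane spanned by $e_{2j}-e_{2j+2}$ and $e_{2j+1}$ it generates a rotation of speed $\sqrt2\,\omega_j=\pi/N_j$. Consequently
$$\exp(-N_jK_j)e_{2j}=e_{2j+2}.\tag{2.11}$$

**Lemma 2.9.** *Let $F_i$, $i\le m\le3$, be linear $1$-ism operators on $\ell^2$, and let $\theta_l\ge\sigma_l^2$ satisfy*
$$\|(F_i-J_i)z\|\le C\theta_l\|z\|\qquad(z\in H_l,\ l\ge-1).$$
*For each $j$, let $U_j$ be a product of at most three factors $I-\lambda F_i$, with $0\le\lambda\le2$, such that the corresponding terms $\lambda J_i$ add up to $K_j$. Then*
$$\big\|U_j^{N_j}\cdots U_0^{N_0}e_0-e_{2j+2}\big\|\le C\sum_{r\ge0}N_r\theta_{2r-1}\qquad(j\ge0).$$
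*In particular, if the right side is less than $1/2$, these products applied to $e_0$ have no strong limit.*

*Proof.* Let $z$ be a unit vector in the span of $e_{2j},e_{2j+1},e_{2j+2}$. List the factors of $U_j$, in their order of application, as $I-\lambda_qF_{i_q}$. Put
$$z^{(q)}=z-\sum_{r\le q}\lambda_rJ_{i_r}z\in H_{2j-1},\qquad z^{(0)}=z .$$
Then
$$(I-\lambda_qF_{i_q})z^{(q-1)}-z^{(q)}=-\lambda_q(F_{i_q}-J_{i_q})z^{(q-1)}+\lambda_qJ_{i_q}(z-z^{(q-1)}).$$
By the hypothesis and (2.10), this vector has norm at most $C\theta_{2j-1}$. The factors are nonexpansive, so $\|U_jz-(z-K_jz)\|\le C\theta_{2j-1}$. Also
$$\|e^{-K_j}z-(z-K_jz)\|\le\tfrac12\|K_j^2z\|\le C\theta_{2j-1}.$$
Hence $\|U_jz-e^{-K_j}z\|\le C\theta_{2j-1}$. The orthogonal operator $e^{-K_j}$ preserves the span above, and $U_j$ is nonexpansive. Adding these errors and using (2.11) proves the estimate. ∎

## 3. Main results

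We begin with the invariance principle. It requires no symmetry.

**Theorem 3.1.** *Let $F_1,\dots,F_m$ be inverse strongly monotone and angle-bounded, with $Z\ne\emptyset$. The following are equivalent:*

(a) *some schedule is strongly convergent;*

(b) *the flow $u'=-\sum_iF_iu$ is strongly convergent;*

(c) *every admissible sequence converges strongly to a point of $Z$.*

*Proof.* Let $\{x_k\}$ be admissible, with block bounds $a,b$. If (b) holds, apply Lemma 2.4 with $w_i=1$ and $t_n=2bn$. This gives (c).

Suppose that (a) holds for a schedule with block endpoints $k_n'$ and block bounds $a',b'$. Its flow is strongly convergent by Lemma 2.5. Choose an integer $q$ with $qa'\ge b$ and put $t_n=k'_{qn}$. Then $1\le\rho_{n,i}\le qb'/a$, and Lemma 2.4 gives (c).

Finally, if (c) holds, a small constant schedule is strongly convergent. This is (a), and Lemma 2.5 gives (b) after a rescaling of time. ∎

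**Theorem 3.2.** *Let $F_1,\dots,F_m$ be odd and inverse strongly monotone, and let $\mathcal E$ be the set of indices for which $F_i$ is not angle-bounded. An admissible sequence converges strongly to a point of $Z$ provided that there are numbers $w_i>0$, $i\in\mathcal E$, and $\tau_n>0$ with*
$$\sum_n\sum_{i\in\mathcal E}(\Lambda_{n,i}-\tau_nw_i)^2<\infty.\tag{3.1}$$
*This condition always holds when $\mathcal E$ has at most one element.*

*Proof.* If $\mathcal E=\emptyset$, take $\tau_n=1$. If $\mathcal E=\{i\}$, condition (3.1) holds with $w_i=1$ and $\tau_n=\Lambda_{n,i}$. Whenever $\mathcal E\ne\emptyset$, (3.1) confines $\{\tau_n\}$ to a compact subset of $(0,\infty)$.

For $i\notin\mathcal E$, choose $w_i$ so large that $\tau_nw_i\ge2b$ for all $n$. Use the constant weights $w_i$ in (2.6), and put $t_{n+1}-t_n=\tau_n$. The indices in $\mathcal E$ satisfy (B) of Lemma 2.4, and the others satisfy (A).

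The time-one map of this flow is odd and nonexpansive. By (2.7), $u'$ is square integrable, so $\sup_{k\le t\le k+1}\|u(t)-u(k)\|\to0$. Lemma 2.6 shows that the flow is strongly convergent, and Lemma 2.4 applies. ∎

For linear operators the exact boundary lies beyond angle-boundedness.

**Theorem 3.3.** *Let $\varphi$ be a gauge, and fix $\lambda,\mu,\mu'\in(0,2)$ with $\mu\ne\mu'$. The following are equivalent:*

(a) $\displaystyle\int_0^1\frac{\varphi(s)}{s^2}\,ds=\infty$;

(b) *for every finite family of linear inverse strongly monotone operators with numerical ranges in $\Sigma_\varphi$, on any real Hilbert space, every admissible sequence converges strongly to $P_Zx_0$;*

(c) *for all linear $1$-ism operators $F_1,F_2$ on $\ell^2$ with numerical ranges in $\Sigma_\varphi$, and all choices $\mu_n\in\{\mu,\mu'\}$, every orbit of*
$$x_{n+1}=(I-\mu_nF_2)(I-\lambda F_1)x_n\tag{3.2}$$
*converges strongly;*

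(d) *for all $F_1,F_2$ as in (c), every orbit of $x_{k+1}=(I-F_{i_k})x_k$ converges strongly, provided that both indices occur among any three consecutive $i_k$.*

*Proof.* (a)⇒(b). If $F_iz=0$, the positive semidefinite operator $F_i+F_i^*$ annihilates $z$, so $F_i^*z=0$. Hence every $F_i$ has range in $Z^\perp$. After subtracting $P_Zx_0$ and scaling, we may assume that $x_k\in Z^\perp$ and $\|x_k\|\le1$. Take $p=0$. By Lemma 2.2, $x_k\rightharpoonup0$.

Each $D_i^{1/2}$ is a continuous seminorm, and $D_i(x_{k'})\le E_n/a$ for some $k'\in W_n$. Therefore (2.4) gives
$$D_i(x_k)\le CE_n\qquad(k\in W_n).$$
For $N\ge1$ put
$$s_N=E_N+\Big(\frac1N\sum_{n<N}\sqrt{E_n}\Big)^2+2^{-N}.$$
By Hardy's inequality, $\sum_Ns_N<\infty$. Let $\psi=\varphi^{-1}$. Since $\psi$ is concave and $\{s_N\}$ is bounded, $s_N\le C\psi(s_N)$.

For $k\in W_n$, Lemma 2.8 with $t=s_N$ yields
$$|\langle F_ix_k,x_{k_N}\rangle|\le C\,\frac{\psi(s_N)}{\sqrt{s_N}}\big(\sqrt{E_n}+\sqrt{s_N}\big).$$
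Multiply by $\lambda_{k,i}$ and sum over $i$ and $k<k_N$. Since $\sum_{n<N}\sqrt{E_n}\le N\sqrt{s_N}$, we obtain
$$|\langle x_{k_N}-x_0,x_{k_N}\rangle|\le CN\psi(s_N).\tag{3.3}$$

Suppose that $N\psi(s_N)\ge c>0$ for all large $N$. Then $s_N\ge\varphi(c/N)$, so $\sum_N\varphi(c/N)<\infty$. This contradicts (a), because
$$\int_1^\infty\varphi(c/t)\,dt=c\int_0^c\varphi(s)s^{-2}\,ds .$$
Thus the right side of (3.3) tends to $0$ along a subsequence. As $\langle x_0,x_{k_N}\rangle\to0$, we get $\liminf_k\|x_k\|=0$. The norms are nonincreasing, so $x_k\to0$.

Statements (c) and (d) are special cases of (b). It remains to refute both when the integral is finite.

Use the construction of Section 2 with $\delta=0$. For (c), let $v_j$ alternate between $(\lambda,\mu)$ and $(\lambda,\mu')$. For (d), let it alternate between $(1,1)$ and $(1,2)$. In both cases (2.8) holds. Define
$$\theta_l=\varphi(\sigma_l)+8\sigma_l^2,\qquad\Theta e_l=\theta_le_l,\qquad F_i=\Theta+J_i\quad(i=1,2).\tag{3.4}$$
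For large $N$ we have $\|\Theta\|\le1/4$. Then (2.9) gives
$$\|F_iz\|^2\le2\|\Theta z\|^2+4\sum_l\sigma_l^2z_l^2\le\langle\Theta z,z\rangle=\langle F_iz,z\rangle ,$$
so $F_i$ is $1$-ism. For a complex unit vector $z$, (2.9) and Jensen's inequality give
$$\varphi\big(|\operatorname{Im}\langle F_iz,z\rangle|\big)\le\sum_l\varphi(\sigma_l)|z_l|^2\le\operatorname{Re}\langle F_iz,z\rangle .$$
So the numerical ranges lie in $\Sigma_\varphi$.

For (c), take $U_j=(I-v_{j,2}F_2)(I-\lambda F_1)$. For (d), take $U_j=(I-F_2)^{v_{j,2}}(I-F_1)$. Since $\theta_l$ decreases, the hypotheses of Lemma 2.9 hold. Moreover, $\sigma_{2j-1}=C_1/N_j$ for a constant $C_1$. Hence
$$\sum_{j\ge0}N_j\theta_{2j-1}\le C\int_0^{2C_1/N}\frac{\varphi(s)}{s^2}\,ds+\frac CN .$$
The right side tends to $0$ as $N\to\infty$. For large $N$, Lemma 2.9 shows that the orbit of $e_0$ has no strong limit. ∎

A gauge equal to $s/(\log(1/s))^r$ near $0$, with $r\ge0$, passes the test exactly when $r\le1$. No gauge $s^{1+r}$ with $r>0$ passes it. Every linear $1$-ism operator has numerical range in $\Sigma_\varphi$ for $\varphi(s)=s^2$.

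The pair that refutes (c) converges strongly under constant steps, by Theorem 3.2. So angle-boundedness cannot be dropped from Theorem 3.1, and Theorem 3.2 cannot allow two exceptional mappings without (3.1). The exponent in (3.1) is also optimal.

**Theorem 3.4.** *Let $\lambda,\mu\in(0,2)$ and $0<\delta<1/2$. There are linear $1$-ism operators $F_1,F_2$ on $\ell^2$ and a nonincreasing sequence $\mu_n\in(\mu,2)$, with $\mu_n-\mu=O(n^{-\delta})$, for which some orbit of (3.2) does not converge strongly. In particular, the exponent $2$ in (3.1) cannot be replaced by any larger one.*

*Proof.* Take $v_j=(\lambda,\mu+N_j^{-\delta})$, with $N$ so large that all second coordinates are less than $2$. Then
$$\operatorname{dist}(v_j,\mathbb Rv_{j\pm1})=\frac{\lambda\,|N_j^{-\delta}-N_{j\pm1}^{-\delta}|}{|v_{j\pm1}|}\ge cN_j^{-\delta}.$$
Define $F_i$ by (3.4) with $\varphi(s)=s^2$, and let $U_j=(I-v_{j,2}F_2)(I-\lambda F_1)$. Now
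$$\sum_jN_j\theta_{2j-1}\le C\sum_jN_j^{2\delta-1}\le CN^{2\delta-1},$$
so Lemma 2.9 gives divergence for large $N$. The factor $U_j$ is used only in cycles $n<2N_j$. Hence $\mu_n-\mu=O(n^{-\delta})$. Given an exponent $q>2$, choose $\delta>1/q$. ∎

The endpoint $\delta=1/2$ is not decided here. Note also that Theorem 3.3 characterizes classes of operators. An individual family may converge although it fails the test.

## 4. Corollaries

A mapping $T$ with $Fix(T)\ne\emptyset$ is *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x\in H$ and $z\in Fix(T)$. We call it *linearly regular* if $d(x,Fix(T))\le C\|x-Tx\|$ on each bounded set.

**Corollary 4.1.** *Suppose that $F_i=I-P_{Q_i}$ for some indices $i$. For these indices, replace $F_i$ in (1.1) and (2.2) by $I-T_i$, where $T_i$ is a linearly regular quasi-nonexpansive mapping with $Fix(T_i)=Q_i$. Then Theorem 3.2 and the implication (b)⇒(c) of Theorem 3.1 remain true, with their hypotheses imposed on the original $F_i$.*

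*Proof.* Drop the index, and put $g=x-Tx$ and $d=d(\cdot,Q)$. Quasi-nonexpansiveness means that $\langle g,x-z\rangle\ge\frac12\|g\|^2$ for $z\in Q$. This replaces (2.1), so (2.4) persists. Taking $z=P_Qu$ gives
$$-\langle g,X-u\rangle\le-\tfrac12\|g\|^2+\|g\|\big(\|X-x\|+d(u)\big)\le\|X-x\|^2+d(u)^2 .$$
By convexity, $\langle Fu,X-u\rangle\le\frac12d(X)^2-\frac12d(u)^2$. For $2\le\rho\le R$ and $x$ in a bounded set, it follows that
$$\langle\rho Fu-g,X-u\rangle\le\|X-x\|^2+\tfrac R2d(X)^2\le C\big(\langle g,x-p\rangle+\|X-x\|^2\big).$$
This replaces Lemma 2.3 in the proof of Lemma 2.4. Both proofs in question arranged $\rho_{n,i}\ge2$ for angle-bounded $F_i$. Each block contains a point with $d(x_k)^2\le CE_n$, so the limit lies in $Q$. ∎

**Corollary 4.2.** *Let $Q_1,\dots,Q_m$ be closed convex sets with a common point. The following are equivalent:*

(a) *$(P_{Q_m}\cdots P_{Q_1})^nx$ converges strongly for every $x$;*

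(b) *$\big(\frac1m\sum_iP_{Q_i}\big)^nx$ converges strongly for every $x$;*

(c) *every sequence $x_{k+1}=x_k+\sum_i\lambda_{k,i}(T_ix_k-x_k)$ converges strongly, whenever the $T_i$ are linearly regular and quasi-nonexpansive with $Fix(T_i)=Q_i$, and the array is balanced with $\sup_k\sum_i\lambda_{k,i}<1$.*

*All three hold if $Q_i=-Q_i$ for every $i$.*

*Proof.* Statements (a) and (b) concern periodic schedules for $F_i=I-P_{Q_i}$, so the starting time is immaterial. By Theorem 3.1, each is equivalent to strong convergence of the flow. This implies (c) by Corollary 4.1, since (2.3) with $\kappa_i=\frac12$ gives admissibility. Taking $T_i=2P_{Q_i}-I$ and cyclic steps $\frac12$ shows that (c) implies (a). The last assertion follows from Theorem 3.2. ∎

In particular, for Hundal's pair of sets [14], no schedule of relaxed projections is strongly convergent. The case of averaged projections was proved in [4].

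We now return to (1.2), on $H=H_1\times H_2$ with $A$ and $B$ bounded and linear. Let
$$\Omega=\ker L\cap\bigcap_iFix(T_i)\cap\bigcap_iF_i^{-1}(0).$$
Assume that, for some $\epsilon>0$ and all $n$,
$$\alpha_n^{(i)}\ge\epsilon,\qquad\sum_i\alpha_n^{(i)}\le1-\epsilon,\qquad\epsilon\le\lambda_n^{(i)}\le2\kappa_i-\epsilon,$$
$$\gamma_n\ge\epsilon,\qquad(\gamma_n+\epsilon)\|L^*L\mathbf x_n\|^2\le2\|L\mathbf x_n\|^2 .$$
The last line is the self-adaptive rule of [11]. We also assume that $\bar\gamma=\sup_n\gamma_n<\infty$, which can be enforced without knowing $\|A\|$ or $\|B\|$.

**Corollary 4.3.** *Under these assumptions, algorithm (1.2) with $\beta_n=0$ converges strongly to a point of $\Omega$ in each of the following cases:*

(a) *the $T_i$ are linearly regular and quasi-nonexpansive with symmetric fixed point sets, the $F_i$ are odd, and all but at most one of the $F_i$ are angle-bounded;*

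(b) *the $T_i$ are linear and nonexpansive, the $F_i$ are linear, and all $I-T_i$ and $F_i$ have numerical ranges in $\Sigma_\varphi$ for a gauge with $\int_0^1\varphi(s)s^{-2}ds=\infty$.*

*For general linear data, the algorithm with $\beta_n=0$ need not converge strongly.*

*Proof.* The operator $L^*L$ is linear, self-adjoint and inverse strongly monotone. For $p\in\Omega$, the first step of (1.2) decreases $\|\mathbf x_n-p\|^2$ by
$$2\gamma_n\|L\mathbf x_n\|^2-\gamma_n^2\|L^*L\mathbf x_n\|^2\ge\frac{2\epsilon}{\bar\gamma+\epsilon}\,\gamma_n\|L\mathbf x_n\|^2 .$$
The other steps satisfy (2.2) by (2.3). Hence the sequence of all intermediate points is admissible, with one block per iteration. Corollary 4.1 gives (a), and Theorem 3.3 gives (b).

For the last assertion, take $H_1=H_2=\ell^2$, $A=B=I$, $T_i=I$ and $\mathbf x_0=(e_0,e_0)$. Use the operators and steps of Theorem 3.4 in both components. The components remain equal, and each follows the divergent orbit of (3.2). ∎

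## 5. Example

The same instability occurs in a standard algorithm. Let $M_1,M_2,M_3$ be closed subspaces, with reflections $R_i=2P_{M_i}-I$, and put $R_4=R_1$. The operators $F_i=\frac12(I-R_{i+1}R_i)$ are $1$-ism. The relaxed cyclic Douglas–Rachford method is
$$x_{n+1}=(I-\lambda_n^{(3)}F_3)(I-\lambda_n^{(2)}F_2)(I-\lambda_n^{(1)}F_1)x_n.\tag{5.1}$$
Borwein and Tam [6] proved strong convergence for $\lambda_n^{(i)}=1$. By Theorem 3.2, it persists for parameters in $(0,2)$ with $\lambda_n^{(i)}=1+O(n^{-\delta})$ and $\delta>1/2$.

**Example 5.1.** *For every $0<\delta<1/2$, there are three closed subspaces of $\ell^2$ and parameters $\lambda_n^{(i)}=1+O(n^{-\delta})$ in $[1,3/2]$ for which (5.1), started at $e_0$, does not converge strongly.*

In the construction of Section 2, take $v_j=(N_j^{-\delta},0)$ for even $j$ and $v_j=(0,N_j^{-\delta})$ for odd $j$. Then (2.8) holds. Let
$$Re_l=(-1)^le_l,\qquad V_i=(I-J_i)(I+J_i)^{-1}\quad(i=1,2).$$
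The $V_i$ are orthogonal. Since $RJ_iR=-J_i$, we have $RV_iR=V_i^{-1}$. Hence
$$R_1=RV_1,\qquad R_2=R,\qquad R_3=V_2R$$
are orthogonal involutions, that is, reflections in closed subspaces. They satisfy $R_2R_1=V_1$, $R_3R_2=V_2$ and $R_1R_3=V_1^*V_2^*$. Therefore
$$F_i=J_i(I+J_i)^{-1}\quad(i=1,2),\qquad F_3=F_1^*+F_2^*-2F_1^*F_2^* .$$

For $i=1,2$ we have $\|(I\pm J_i)^{-1}\|\le1$ and
$$F_i-J_i=-(I+J_i)^{-1}J_i^2,\qquad F_i^*+J_i=-(I-J_i)^{-1}J_i^2 .$$
It follows that $\|F_1^*F_2^*z\|\le\|J_1J_2z\|+\|J_2^2z\|$. By (2.10),
$$\|(F_i-J_i)z\|\le C\sigma_l^2\|z\|\qquad(z\in H_l,\ i=1,2,3).$$

For $j=0,1,\dots$ in turn, run $N_j$ cycles of (5.1) with the parameters $(1+v_{j,1},\,1+v_{j,2},\,1)$. Since
$$(1+v_{j,1})J_1+(1+v_{j,2})J_2+J_3=K_j,$$
Lemma 2.9 applies with $\theta_l=\sigma_l^2$. Its error bound is $CN^{2\delta-1}$, which is less than $1/2$ for large $N$. The orbit therefore converges weakly, by Lemma 2.2, but not strongly.
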